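# Optimal inertial-type algorithms and the complexity exponents of general systems of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $m\ge2$ monotone equilibrium problems or inclusions in Hilbert space, coupled by a fixed irreducible real matrix. For every such matrix we determine, up to constant factors, the dimension-free worst-case number of resolvent evaluations that a deterministic algorithm needs to reach residual $\varepsilon$. For small $\varepsilon$ this number has order $\log(1/\varepsilon)$, has order $\varepsilon^{-\kappa}$, or is infinite. The exponents $\kappa$ that occur are exactly $1/2$ and the rational numbers in $[3/4,1]$. An inertial-type algorithm attains the optimal order. It uses resolvents with adjustable parameters for general monotone operators, and only the given proximal mappings for subdifferentials. For the general system of Ceng and Yao with parameters $r_i$ and $\beta_i$-inverse strongly monotone gradient mappings, the exponent is $1/2$ below the line $r_1/\beta_1+r_2/\beta_2=4$. It is $3/4$ on that line, except at $r_i=2\beta_i$, where it is $1$. Above the line there is no finite bound. For the split version with gradient mappings and both parameter pairs below the line, the optimal order is $1/\varepsilon$.

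*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C33, 90C60.

*Keywords.* General system of equilibrium problems, split equilibrium problem, inertial algorithm, oracle complexity, diagonal stability.

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] puts minimization problems, variational inequalities and saddle point problems into one form. Verma [2] and Ceng, Wang and Yao [3] studied coupled pairs of variational inequalities, and Ceng and Yao [4] extended these systems to bifunctions.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. Let $F_1,F_2:C\times C\to\mathbb R$, let $f_i:H_1\to H_1$ be $\beta_i$-inverse strongly monotone, and let $r_1,r_2>0$. The *general system of generalized equilibrium problems* asks for $(x^*,y^*)\in C\times C$ such that, for all $x\in C$,

$$
\begin{cases}
F_1(x^*,x)+\langle f_1y^*+\frac1{r_1}(x^*-y^*),\,x-x^*\rangle\ge0,\\[2pt]
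F_2(y^*,x)+\langle f_2x^*+\frac1{r_2}(y^*-x^*),\,x-y^*\rangle\ge0.
\end{cases}\tag{1}
$$

In 2024, Gupta, Jolaoso, Nandal and Chugh [5] introduced the *split* general system. There $B:H_1\to H_2$ is bounded and linear, and $(Bx^*,By^*)$ must also solve a second system of the form (1). Its data are $Q,G_i,h_i,s_i$, with $h_i$ being $\rho_i$-inverse strongly monotone. For $r_i<2\beta_i$ and $s_i<2\rho_i$, they gave weak and strong convergence theorems for inertial algorithms, allowing an additional fixed point constraint. Their evidence that inertia increases speed is numerical.

The numbers $r_i$ in (1) are part of the problem: changing them changes the solutions. This raises a basic question. *Given the coupling, how fast can the system be solved by any method?*

We answer this question for a much larger class of systems. Let $M$ be a real $m\times m$ matrix and let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space $H$. The problem is to find $x\in H^m$ such that

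$$
0\in A_ix_i+(Mx)_i\quad(1\le i\le m),\qquad (Mx)_i=\sum_jM_{ij}x_j.\tag{2}
$$

Some special cases of (2) are the following.

1. System (1) is the case of a particular $4\times4$ matrix, displayed in (12).
2. If $A_i=\partial\varphi_i$ and $M$ is symmetric and positive semidefinite, (2) is the minimization of $\sum_i\varphi_i(x_i)+\frac12\langle x,Mx\rangle$.
3. If $M=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, (2) is the primal-dual form of $0\in A_1x+A_2^{-1}x$.
4. If $(Mx)_i=x_i-x_{i-1}$ cyclically and the $A_i$ are normal cone operators, the solutions are the cycles of periodic projections. For $m\ge3$ these have no variational characterization in the sense of [6].
5. If $A_i=\partial\varphi_i$ and $M_{ii}\ge0$, (2) describes the Nash equilibria of a convex game with bilinear interactions.

Inertial extrapolation goes back to Polyak [7]. For smooth and composite convex minimization, refinements of Nesterov's method [8] reach residual $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps [9]. For nonexpansive mappings and monotone inclusions, Halpern-type methods need $O(\varepsilon^{-1})$ steps [10, 11]. This is optimal for a single black-box nonexpansive mapping [12], and it is the best bound for (1) that we know of in the literature. Bilinear saddle point problems also have lower bounds of order $\varepsilon^{-1}$ [13]. Methods that treat the gradient and skew parts separately keep a term of this order [14], or obtain linear rates under strong monotonicity or related assumptions [15, 16].

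In this paper, we determine the order of the deterministic complexity of (2) for every irreducible $M$ with $m\ge2$ (Theorem 3.6). It can be read off from an explicit finite-dimensional extremal problem. We then identify all the exponents that occur (Theorem 3.7):

$$
\{\tfrac12\}\ \cup\ \big([\tfrac34,1]\cap\mathbb Q\big).
$$

Thus infinitely many optimal rates lie between those of Nesterov and Halpern, but no exponent lies strictly between $1/2$ and $3/4$. The exponent $3/4$ already occurs for (1), whose complexity we find for all $r_1,r_2>0$ when the $f_i$ are gradients (Theorem 3.8). Theorem 3.9 gives the optimal order for the split system with gradient mappings, on a parameter region larger than that of [5]. The additional fixed point constraint of [5] is not considered.

Several tools come from earlier work. Our basic step is Peaceman–Rachford splitting [17] in a diagonal metric, as in [18]. Paying for extrapolation with Bregman distances is familiar from analyses of Nesterov's method [19, 20], and recursive regularization appears in [21, 22]. The lower bounds use the resisting oracles of [23] and alternating blocks as in [24]. Lemma 2.7(1) is a form of the diagonal stability criterion of [25], and Theorem 3.7 draws on the geometry behind Sturm's error bounds for linear matrix inequalities [26]. To our knowledge, the complexity formula and the set of exponents are new.

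## 2. Preliminaries

All Hilbert spaces are real. We write $J_A=(I+A)^{-1}$, and $\operatorname{prox}_\varphi=J_{\partial\varphi}$ for proper lower semicontinuous convex $\varphi$. A mapping $f$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$ for all $x,y$. A *gradient mapping* is the gradient of a differentiable convex function on the whole space.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants depending only on the coupling, never on the $A_i$ or on the dimension.

Bifunctions $F:C\times C\to\mathbb R$ are always assumed to satisfy the usual conditions:

- (i) $F(x,x)=0$;
- (ii) $F(x,y)+F(y,x)\le0$;
- (iii) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (iv) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([27, 28]). *For $r>0$ and $z\in H$ there is a unique $x=T_r^Fz\in C$ with $F(x,y)+\frac1r\langle y-x,x-z\rangle\ge0$ for all $y\in C$. There is a maximal monotone operator $A_F$ such that $T_r^F=J_{rA_F}$ for all $r>0$.*

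**Lemma 2.2** ([29]). *A mapping $f$ is a nonexpansive gradient mapping if and only if $I-f$ is a proximal mapping. In that case $f$ is $1$-ism.*

**Lemma 2.3** ([30, Chapter 23]). *Let $S$ be maximal monotone with $Z=S^{-1}(0)\neq\emptyset$. Then $\|J_{S/\mu}u-u\|\le\operatorname{dist}(u,Z)$ for $\mu>0$, and $J_{S/\mu}u\to P_Zu$ strongly as $\mu\downarrow0$.*

**Lemma 2.4** (Puiseux expansion; see [31]). *A positive semialgebraic function of $\mu\in(0,1]$ is asymptotic to $c\mu^\nu$ as $\mu\downarrow0$, for some $c>0$ and $\nu\in\mathbb Q$.*

On a product space we use the norm $\|x\|^2=\sum_i\|x_i\|^2$. For weights $d_i\ge1$ we also use $\langle x,y\rangle_d=\sum_id_i\langle x_i,y_i\rangle$. The operator $A=A_1\times\dots\times A_m$ is maximal monotone for each of these inner products. The *residual* of (2) is

$$
\operatorname{res}(x)=\|x-J_A(x-Mx)\|.
$$

A *pair* is a couple $(x,y)$ with $y\in Ax$. Since then $x=J_A(x+y)$, every pair satisfies

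$$
\operatorname{res}(x)\le\|y+Mx\|.\tag{3}
$$

Conversely, any $x$ gives the pair $x'=J_A(x-Mx)$, $y'=x-Mx-x'$, for which

$$
\|x-x'\|=\operatorname{res}(x),\qquad \|y'+Mx'\|\le(1+\|M\|)\operatorname{res}(x).\tag{4}
$$

**Definition 2.5.** Assign to each index $i$ one of two types.

- Type (a): $A_i$ is any maximal monotone operator, and a *call* returns $J_{rA_i}z$ for chosen $z$ and $r>0$.
- Type (b): $A_i=\partial\varphi_i$, and a call returns $\operatorname{prox}_{\varphi_i}z$ for chosen $z$.

A deterministic algorithm chooses its queries and its output as arbitrary functions of the previous answers. Let $N_M(\varepsilon)\in\mathbb N\cup\{0,\infty\}$ be the least number of calls with which some such algorithm guarantees $\operatorname{res}(x)\le\varepsilon$ on every instance of (2) in $H=\ell^2$ that has a solution of norm at most $1$.

Our results hold for every assignment of types, and the upper bounds hold in every Hilbert space. The lower bounds for (2) use gradients of smooth convex functions and allow all resolvents. They therefore also apply to bifunctions, through $F_i(x,y)=\varphi_i(y)-\varphi_i(x)$.

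**Definition 2.6.** For $\xi\in(\ell^2)^m$ and $0<\mu\le1$, put $q_j(\xi)=\langle\xi_j,(M\xi)_j\rangle$ and

$$
\lambda(M)=\min_{\|\xi\|=1}\max_jq_j(\xi),\qquad
\mathcal X_\mu=\{\xi:\ \|\xi\|\le1,\ q_j(\xi)\le\mu\text{ for all }j\},
$$

$$
\omega(\mu)=\max\{\|\xi_i\|\,\|(M\xi)_i\|:\ \xi\in\mathcal X_\mu,\ 1\le i\le m\}.
$$

These expressions depend on $\xi$ only through its Gram matrix $X=(\langle\xi_i,\xi_j\rangle)$, so the extrema are attained with $\xi_j\in\mathbb R^m$. Indeed, if $e_j$ is the $j$th unit vector and $\mathbf m_j^T$ is the $j$th row of $M$, then

$$
q_j=e_j^TX\mathbf m_j,\qquad\|\xi_j\|^2=e_j^TXe_j,\qquad\|(M\xi)_j\|^2=\mathbf m_j^TX\mathbf m_j.
$$

The componentwise orthogonal sum $\xi\oplus\xi'$ adds Gram matrices.

Recall that $M$ is *irreducible* if no nonempty proper index set $I$ satisfies $M_{ji}=0$ for all $i\in I$, $j\notin I$. In this paper the word includes the requirement $m\ge2$.

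The definitions of $q_j$ and $\mathcal X_\mu$ also make sense for a bounded linear operator $M$ on a product of $m$ possibly different Hilbert spaces. For $\kappa\in[\frac12,1]$ we consider the following condition.

**(H$_\kappa$)** $M$ is monotone for some inner product $\langle\cdot,\cdot\rangle_d$, and for every $\mu\in(0,1]$ there are numbers $a_i,b_i\ge\sqrt\mu$ such that

$$
a_ib_i\lesssim\mu^{1-\kappa},\qquad\|\xi_i\|\le a_i,\quad\|(M\xi)_i\|\le b_i\quad\text{for all }\xi\in\mathcal X_\mu.
$$

**Lemma 2.7.** *Let $M$ be an irreducible matrix.*

1. *If $\lambda(M)\ge0$, then $M$ is monotone for some $\langle\cdot,\cdot\rangle_d$, and $|q_j|\lesssim\mu$ on $\mathcal X_\mu$. If $\lambda(M)>0$, the weights can be chosen so that $M$ is strongly monotone.*
2. *For each $i$ there is $\xi$ with $q_j(\xi)<0$ for all $j\ne i$.*
3. *If $\lambda(M)=0$, there is a rational $\kappa=\kappa(M)\in[\frac12,1]$ with $\omega(\mu)\asymp\mu^{1-\kappa}$, and (H$_\kappa$) holds.*

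*Proof.* For a nonempty index set $I$, let $\lambda_I=\min_{\|\xi\|=1}\max_{j\in I}q_j(\xi)$. The $q_j$ are linear in $X$. The minimax theorem therefore gives a probability vector $d$, supported in $I$, with $\sum_jd_jq_j(\xi)\ge\lambda_I\|\xi\|^2$ for all $\xi$.

Suppose $\lambda_I\ge0$. Then the matrix $(d_iM_{ij}+d_jM_{ji})$ is positive semidefinite. If $d_i=0$, its $i$th diagonal entry vanishes, so $d_jM_{ji}=0$ for all $j$. Irreducibility forces all $d_i$ to be positive, so $I$ contains every index. This proves (2) and, after rescaling $d$, the monotonicity claims in (1). The bound on $|q_j|$ follows from $q_j\le\mu$ and $\sum_jd_jq_j\ge0$.

For (3), let $a_i^0$ and $b_i^0$ be the maxima of $\|\xi_i\|$ and $\|(M\xi)_i\|$ on $\mathcal X_\mu$. This set contains a ball about $0$ of radius $\asymp\sqrt\mu$, and no row of $M$ vanishes. Hence $a_i^0,b_i^0\gtrsim\sqrt\mu$. It also contains $(\xi\oplus\xi')/\sqrt2$ whenever it contains $\xi$ and $\xi'$, so

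$$
\omega(\mu)\le\max_ia_i^0b_i^0\le2\omega(\mu).
$$

Since $\lambda(M)=0$, some unit vector lies in every $\mathcal X_\mu$. Thus $\sqrt\mu\lesssim\omega(\mu)\lesssim1$. The function $\omega$ is semialgebraic by the Tarski–Seidenberg theorem, so Lemma 2.4 provides $\kappa$. Suitable constant multiples of $a_i^0,b_i^0$ satisfy (H$_\kappa$). □

## 3. Main Results

We first construct the algorithm, then prove matching lower bounds, and finally compute the exponents.

Suppose that $M$ satisfies (H$_\kappa$). For $\mu>0$ and a vector $g$, the regularized problem

$$
g\in Ax+Mx+\mu x\tag{5}
$$

has a unique solution $\bar x$. The *defect* of a pair $(x,y)$ for $(\mu,g)$ is $\delta=\|y+Mx+\mu x-g\|_d$. Strong monotonicity gives

$$
\mu\|x-\bar x\|_d\le\delta.\tag{6}
$$

For $\mu\le1$, put $\sigma_i=b_i/a_i$ and $\Sigma=\operatorname{diag}(\sigma_i)$. The inertial parameters are

$$
\theta_i=\tau_i=0\ \text{ for type (a)},\qquad
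\theta_i=(\sigma_i^{-1}-1)_+,\quad\tau_i=(\sigma_i-1)_+\ \text{ for type (b)}.
$$

Set $\gamma_i=(1+\tau_i)/(\sigma_i(1+\theta_i))$. Note that $\theta_i\tau_i=0$ always, and that $\gamma_i=1$ for type (b). Starting from a pair $(x^0,y^0)$ and $p^0=\Sigma x^0+y^0$, iterate

$$
\begin{cases}
z_i^n=\dfrac{p_i^n+\sigma_i\theta_ix_i^n+\tau_iy_i^n}{\sigma_i(1+\theta_i)},\\[8pt]
x_i^{n+1}=J_{\gamma_iA_i}z_i^n,\qquad y_i^{n+1}=(z_i^n-x_i^{n+1})/\gamma_i,\\[3pt]
\hat x_i^n=x_i^{n+1}+\theta_i(x_i^{n+1}-x_i^n),\qquad
\hat y_i^n=y_i^{n+1}+\tau_i(y_i^{n+1}-y_i^n),\\[3pt]
w^n=\Sigma\hat x^n-\hat y^n,\qquad v^n=(\Sigma+M+\mu I)^{-1}(w^n+g),\\[3pt]
p^{n+1}=2\Sigma v^n-w^n.
\end{cases}\tag{7}
$$

Each step uses $m$ calls. When $M$ is a matrix, the inverse in (7) is that of an $m\times m$ matrix.

**Lemma 3.1.** *Assume (H$_\kappa$) and $0<\mu\le1$. If $(x^0,y^0)$ has defect $\delta$, then $c^n=\frac1n\sum_{k<n}v^k$ satisfies*

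$$
\mu\|c^n-\bar x\|_d\lesssim\delta\,(\mu^{-\kappa}/n)^{1/2}.
$$

*Proof.* Put $\bar y=g-(M+\mu I)\bar x$, $\bar p=\Sigma\bar x+\bar y$ and $\bar w=\Sigma\bar x-\bar y$. For an index of type (b), define

$$
\Delta_i(x)=\varphi_i(x)-\varphi_i(\bar x_i)-\langle\bar y_i,x-\bar x_i\rangle,\qquad
\Delta_i^*(y)=\varphi_i^*(y)-\varphi_i^*(\bar y_i)-\langle\bar x_i,y-\bar y_i\rangle.
$$

These functions are convex and nonnegative. For $y\in\partial\varphi_i(x)$ their sum is $\langle x-\bar x_i,y-\bar y_i\rangle$. Let $V_i^n=\theta_i\Delta_i(x_i^n)+\tau_i\Delta_i^*(y_i^n)$ for type (b), let $V_i^n=0$ for type (a), and set

$$
\mathcal E_n=\sum_id_i\Big(\frac{\|p_i^n-\bar p_i\|^2}{4\sigma_i}+V_i^n\Big).
$$

The first three lines of (7) give $p^n=\Sigma\hat x^n+\hat y^n$. Using $\theta_i\tau_i=0$, monotonicity of $A_i$, and then the subgradient inequality, we obtain

$$
\begin{aligned}
\frac{\|p_i^n-\bar p_i\|^2-\|w_i^n-\bar w_i\|^2}{4\sigma_i}
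&=\langle\hat x_i^n-\bar x_i,\hat y_i^n-\bar y_i\rangle\\
&\ge\theta_i\langle x_i^{n+1}-x_i^n,y_i^{n+1}-\bar y_i\rangle+\tau_i\langle x_i^{n+1}-\bar x_i,y_i^{n+1}-y_i^n\rangle\\
&\ge V_i^{n+1}-V_i^n.
\end{aligned}
$$

With $e=v^n-\bar x$ we have $w^n-\bar w=(\Sigma+M+\mu I)e$ and $p^{n+1}-\bar p=(\Sigma-M-\mu I)e$. Hence

$$
\sum_id_i\frac{\|w_i^n-\bar w_i\|^2-\|p_i^{n+1}-\bar p_i\|^2}{4\sigma_i}
=\langle e,(M+\mu I)e\rangle_d\ge\mu\|e\|_d^2.
$$

Thus $\mathcal E_{n+1}\le\mathcal E_n-\mu\|v^n-\bar x\|_d^2$, and convexity of the squared norm gives

$$
n\mu\|c^n-\bar x\|_d^2\le\mathcal E_0.\tag{8}
$$

It remains to bound $\mathcal E_0$. Put $R=\delta/\mu$, $\xi=x^0-\bar x$, $\eta=y^0-\bar y$ and $r=\eta+M\xi+\mu\xi$, so that $\|r\|_d=\mu R$. By (6), $\|\xi\|_d\le R$. Monotonicity of $M$ and of each $A_j$ gives

$$
\langle\xi,\eta\rangle_d\le\mu R^2,\qquad q_j(\xi)\le\langle\xi_j,r_j\rangle\le\mu R^2.
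$$

Therefore $\xi\in R\mathcal X_\mu$. It follows that $\|\xi_i\|\le a_iR$ and $\|\eta_i\|\le(b_i+2\mu)R\le3b_iR$, so

$$
\frac{\|\sigma_i\xi_i+\eta_i\|^2}{4\sigma_i}\le4a_ib_iR^2.
$$

Since $a_i,b_i\ge\sqrt\mu$, we also have $\theta_i,\tau_i\le a_ib_i/\mu$, whence $V_i^0\le(a_ib_i/\mu)\langle\xi_i,\eta_i\rangle$. Altogether $\mathcal E_0\lesssim\mu^{1-\kappa}R^2$, and (8) completes the proof. □

The next lemma converts this distance estimate into a residual estimate without losing a logarithm.

**Lemma 3.2.** *Assume (H$_\kappa$). For $0<\mu\le2^{10}$ and every $g$ there is a procedure $\mathsf{Halve}(\mu,g)$ that uses $O(\mu^{-\kappa})$ calls and turns any pair into a pair with at most half the defect. If instead $M$ is strongly monotone for some $\langle\cdot,\cdot\rangle_d$, the defect for $\mu=0$ can be halved with $O(1)$ calls.*

*Proof.* Suppose first that $1<\mu\le2^{10}$, or that $\mu=0$ and $M$ is strongly monotone. Run (7) with $\Sigma=I$, so that $\theta_i=\tau_i=0$ and $(x^1,y^1)=(x^0,y^0)$. Write $S=M+\mu I$. The map $p^n\mapsto p^{n+1}$ is the nonexpansive map $2J_A-I$ followed by an affine map with linear part $(I-S)(I+S)^{-1}$. Since $S$ is bounded and strongly monotone, this is a strict contraction for $\|\cdot\|_d$, uniformly in $\mu$. Moreover,

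$$
p^n-p^{n+1}=2(I+S)^{-1}(y^{n+1}+Sx^{n+1}-g).
$$

A bounded number of steps therefore halves the defect.

For $\mu\le1$ we proceed recursively. Let the given pair $(x,y)$ have defect $\delta$. By Lemma 3.1, $O(\mu^{-\kappa})$ calls produce $c$ with $\mu\|c-\bar x\|_d\le2^{-12}\delta$. Put

$$
\mu'=2^{10}\mu,\qquad t=\mu'-\mu,\qquad g'=g+tc.
$$

By (6), the defect of the original pair for $(\mu',g')$ is at most $\delta+\mu'\|x-c\|_d\le2^{11}\delta$. Apply $\mathsf{Halve}(\mu',g')$ thirteen times, starting from that pair, and return the result $(x',y')$.

Let $r=y'+Mx'+\mu x'-g$. By construction $\|r+t(x'-c)\|_d\le\delta/4$. Monotonicity gives $\langle r,x'-\bar x\rangle_d\ge0$, so

$$
\|r\|_d\le\|r+t(x'-\bar x)\|_d\le\delta/4+t\|c-\bar x\|_d\le\delta/2.
$$

The number of calls satisfies $T(\mu)\le O(\mu^{-\kappa})+13\,T(2^{10}\mu)$. Since $13\cdot2^{-10\kappa}\le13/32<1$, induction gives $T(\mu)\lesssim\mu^{-\kappa}$. □

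**Theorem 3.3.** *Let $M$ satisfy (H$_\kappa$), and suppose that the solution set $Z$ of (2) is nonempty. Fix a point $u$, let $D$ be its $\|\cdot\|_d$-distance to $Z$, and let $2\le\ell_1\le\ell_2\le\cdots$ be integers. Define*

$$
\begin{cases}
x^0=J_A(u-Mu),\qquad y^0=u-Mu-x^0,\\[2pt]
(x^k,y^k)=\big[\mathsf{Halve}(2^{-k},2^{-k}u)\big]^{\ell_k}(x^{k-1},y^{k-1}),\quad k\ge1.
\end{cases}\tag{9}
$$

*Then $(x^k,y^k)$ is obtained with $O(\ell_k2^{\kappa k})$ calls in total, and*

$$
\|x^k-u\|\lesssim D,\qquad\operatorname{res}(x^k)\le\|y^k+Mx^k\|\lesssim2^{-k}D.
$$

*In particular, $\ell_k\equiv2$ gives residual $O(Dn^{-1/\kappa})$ within $n$ calls. If $\ell_k\to\infty$, however slowly, then $x^k$ converges strongly to the point of $Z$ nearest to $u$ in $\|\cdot\|_d$.*

*Proof.* Let $\mu_k=2^{-k}$. Let $\bar x^k$ solve (5) for $(\mu_k,\mu_ku)$, and let $\mu_ke_k$ be the corresponding defect of $(x^k,y^k)$. Lemma 2.3, applied to $A+M$, and (6) give

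$$
\|x^k-\bar x^k\|_d\le e_k,\qquad\|x^k-u\|_d\le D+e_k.
$$

We have $e_0=\|M(x^0-u)\|_d\lesssim\operatorname{res}(u)\lesssim D$, because $\operatorname{res}$ is Lipschitz and vanishes on $Z$. At the start of stage $k$ the defect is at most $\mu_{k-1}e_{k-1}+\mu_k(D+e_{k-1})$. Hence

$$
e_k\le2^{-\ell_k}(3e_{k-1}+D).
$$

It follows that $e_k\le\max\{e_0,D\}$ and $\|y^k+Mx^k\|_d\le\mu_k(2e_k+D)\lesssim\mu_kD$. Summing the costs in Lemma 3.2 gives the number of calls. If $\ell_k\to\infty$, then $e_k\to0$, and Lemma 2.3 gives the strong limit. □

We turn to lower bounds. For a Euclidean space $E$, let $\mathcal G=\ell^2(E)$. We call its coordinate copies of $E$ *cells* and number them $0,1,2,\dots$. Let $\mathcal G_k$ be the sum of the first $k$ cells, with $\mathcal G_0=\{0\}$.

Given an operator $A_j$ on $\mathcal G$ and a linear isometry $U:\mathcal G\to\ell^2$, let $A_j^U$ act as $UA_jU^*$ on $U(\mathcal G)$ and as the identity on $U(\mathcal G)^\perp$.

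**Lemma 3.4.** *Let the $A_j$ be maximal monotone on $\mathcal G$, with $J_{rA_j}(\mathcal G_k)\subset\mathcal G_{k+1}$ for all $j,k,r$. Consider a deterministic algorithm that makes $n$ calls and returns finitely many vectors of $\ell^2$. There is $U$ such that, on the instance $(A_j^U)$, every returned vector $x$ satisfies $U^*x\in\mathcal G_n$. The same holds if the identity on $U(\mathcal G)^\perp$ is replaced by the normal cone operator of $\{0\}$.*

*Proof.* We have $J_{rA_j^U}z=UJ_{rA_j}U^*z+c_r(z-UU^*z)$, where $c_r=1/(1+r)$ in the first case and $c_r=0$ in the second.

Define $U$ one cell at a time. When the $k$th query $z_k$ is made, $U$ is already defined on $\mathcal G_{k-1}$. Extend it isometrically to $\mathcal G_k$, and require the images of the new cell and of all later cells to be orthogonal to $z_1,\dots,z_k$. Then $U^*z_k\in\mathcal G_{k-1}$, so the answer depends only on $U|_{\mathcal G_k}$.

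At the end, map the remaining cells isometrically into the orthogonal complement of $U(\mathcal G_n)$, the queries and the returned vectors. □

The next lemma explains the product $\|\xi_i\|\,\|(M\xi)_i\|$ in the definition of $\omega$.

**Lemma 3.5.** *Let the matrix $M$ be monotone for some $\langle\cdot,\cdot\rangle_d$. Let $0<\mu\le1$, $0<\alpha<1$, $\xi\in E^m$ and $\zeta=-(M+\mu I)\xi$. Suppose that, for some $i$,*

$$
\langle\xi_j,\zeta_j\rangle>0\quad(j\ne i),\qquad
(1-\alpha^2)\|\xi_i\|\|\zeta_i\|+(1+\alpha^2)\langle\xi_i,\zeta_i\rangle>0.\tag{10}
$$

*Then every deterministic algorithm with $n$ calls has $\operatorname{res}(x)\gtrsim\mu\alpha^n$ on some instance that has a solution of norm $1$ and whose operators are gradients of convex quadratics.*

*Proof.* Scale $\xi$ so that $\|\xi\|^2=1-\alpha^2$. In $\mathcal G$, put $x_j^*=(\alpha^k\xi_j)_{k\ge0}$ and $z_j^*=(\alpha^k\zeta_j)_{k\ge0}$. Then $\|x^*\|=1$.

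Write $p=\|\xi_i\|\|\zeta_i\|$ and $s=\langle\xi_i,\zeta_i\rangle$. By (10), $p+s>\alpha^2(p-s)\ge0$. Hence $\xi_i/\|\xi_i\|+\zeta_i/\|\zeta_i\|$ is defined and spans a line $E_+$. With $E_-=E_+^\perp$, the corresponding components satisfy

$$
\langle\xi_i^+,\zeta_i^+\rangle=\frac{p+s}2,\qquad
\langle\xi_i^-,\zeta_i^-\rangle=-\frac{p-s}2.
$$

For each index we decompose $\mathcal G$ into orthogonal blocks. For $j\ne i$, the blocks are the cells. For the index $i$, there is an exceptional block, namely $E_-$ in cell $0$. Each remaining block consists of $E_+$ in cell $k$ together with $E_-$ in cell $k+1$.

On every nonexceptional block, the components $u$ of $x_j^*$ and $v$ of $z_j^*$ satisfy $\langle u,v\rangle>0$, by (10). On that block, let $S_j$ be the positive semidefinite operator

$$
x\longmapsto\frac{\langle v,x\rangle}{\langle u,v\rangle}\,v,\tag{11}
$$

which sends $u$ to $v$. It does not depend on $k$. On the exceptional block, let $S_i$ be the constant map with value $\zeta_i^-$.

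Then $A_j=\mu I+S_j$ is the gradient of a continuous $\mu$-strongly convex quadratic, and

$$
A_jx_j^*=\mu x_j^*+z_j^*=-(Mx^*)_j.
$$

The resolvents act block by block, and linearly on every nonexceptional block. They therefore map $\mathcal G_k$ into $\mathcal G_{k+1}$.

Take $U$ from Lemma 3.4. The instance $(A_j^U)$ has the solution $Ux^*$, and the output satisfies $\|x-Ux^*\|\ge\alpha^n$. Since $A^U+M$ is $\mu$-strongly monotone for $\langle\cdot,\cdot\rangle_d$, (4) gives $\mu\|x-Ux^*\|\lesssim\operatorname{res}(x)$. □

**Theorem 3.6.** *Let $M$ be an irreducible real matrix. For all sufficiently small $\varepsilon>0$,*

$$
N_M(\varepsilon)\ \begin{cases}
\asymp\log(1/\varepsilon)&\text{if }\lambda(M)>0,\\[2pt]
\asymp\omega(\varepsilon)/\varepsilon\asymp\varepsilon^{-\kappa(M)}&\text{if }\lambda(M)=0,\\[2pt]
=\infty&\text{if }\lambda(M)<0.
\end{cases}
$$

*Proof.* **The case $\lambda(M)>0$.** For the upper bound, start from the pair $(J_A0,-J_A0)$ and repeatedly apply the last assertion of Lemma 3.2 with $g=0$.

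For the lower bound, fix $i$ and take $\xi$ from Lemma 2.7(2). After a small perturbation, $\xi_1,\dots,\xi_m$ are linearly independent. The first condition in (10) holds for a small fixed $\mu$. Row $i$ has a nonzero off-diagonal entry, so $\xi_i$ and $\zeta_i$ are linearly independent. Hence the second condition holds for a small fixed $\alpha$. Lemma 3.5 gives $N_M(\varepsilon)\gtrsim\log(1/\varepsilon)$.

**The case $\lambda(M)=0$.** The upper bound follows from Lemma 2.7(3) and Theorem 3.3 with $u=0$.

For the lower bound, let $\mu$ be small. Choose $i$ and $\xi'\in\mathcal X_\mu$ attaining $\omega(\mu)$. By Lemma 2.7(2) there is $\xi''$, depending only on $M$ and $i$, with $q_j(\xi'')\le-4$ for $j\ne i$. Put $\xi=\xi'\oplus\sqrt\mu\,\xi''$ and $\zeta=-(M+\mu I)\xi$. Then $\|\xi\|^2\le2$, and

$$
\langle\xi_j,\zeta_j\rangle\ge-\mu+4\mu-2\mu>0\qquad(j\ne i).
$$

Since $\omega(\mu)\gtrsim\sqrt\mu$, we also have, for a constant $K>0$,

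$$
\langle\xi_i,\zeta_i\rangle\ge-K\mu,\qquad\|\xi_i\|\|\zeta_i\|\ge\omega(\mu)-\mu\ge\omega(\mu)/2.
$$

Thus (10) holds with $\alpha^2=1-5K\mu/\omega(\mu)\in(0,1)$. If $n\le\omega(\mu)/(10K\mu)$, then $\alpha^{2n}\ge1/2$, and Lemma 3.5 gives an instance with residual $\gtrsim\mu$. Taking $\mu$ to be a large constant multiple of $\varepsilon$ proves $N_M(\varepsilon)\gtrsim\varepsilon^{-\kappa(M)}$.

**The case $\lambda(M)<0$.** Let $E=\mathbb R^m$, and choose a unit $\xi\in E^m$ with all $q_j(\xi)<0$. For a small fixed $\mu>0$, formula (11) provides symmetric operators $S_j\succeq\mu I$ on $E$ with $S_j\xi_j=-(M\xi)_j$. Then $S+M$ is singular on $E^m$, so some unit vector $\eta$ is orthogonal to its range.

Work in $H=\ell^2(E)$. Let $S_j$ act on every cell, place $\eta_j$ in cell $0$, and put $A_jx=S_jx+t\eta_j$, where $t>0$ is fixed below. Then $\|Ax+Mx\|\ge t$ for every $x$. By (4), the residual of this instance is everywhere at least $t/(1+\|M\|)$.

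We now insert a solution where the algorithm does not look. Let $x_j^{(k)}$ be $\xi_j$ placed in cell $k$, and let $\varrho=\frac12\min_j\|\xi_j\|>0$. Choose a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[\varrho^2,\infty)$. Define

$$
\psi_j^k(x)=\chi\big(\|x-x_j^{(k)}\|^2\big)\,\langle\eta_j,x-x_j^{(k)}\rangle,\qquad A_j^k=A_j-t\nabla\psi_j^k.
$$

The Hessians of the $\psi_j^k$ are uniformly bounded. Fix $t$ so small that every $A_j^k$ is the gradient of a convex function. As $\nabla\psi_j^k(x_j^{(k)})=\eta_j$, the unit vector $x^{(k)}$ solves the instance $A^k$.

Run any algorithm with $n$ calls on $A$, and add the $m$ calls that compute the residual of its output. For each $j$, the balls of radius $\varrho$ about the points $x_j^{(k)}$ are disjoint. Hence, for some $k$, none of the finitely many answers lies in any of the balls about $x_1^{(k)},\dots,x_m^{(k)}$. Outside these balls $A_j^k=A_j$, so all answers are also correct for $A^k$. On the solvable instance $A^k$, the algorithm therefore has residual at least $t/(1+\|M\|)$, whatever $n$ is. □

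**Theorem 3.7.** *As $M$ ranges over the irreducible real matrices of all sizes with $\lambda(M)=0$, the exponent $\kappa(M)$ takes exactly the values in*

$$
\{\tfrac12\}\cup\big([\tfrac34,1]\cap\mathbb Q\big).
$$

*Proof.* **No exponent lies in $(\frac12,\frac34)$.** Assume $\kappa(M)<1$. Regard $q=(q_1,\dots,q_m)$ as the linear map $X\mapsto(e_j^TX\mathbf m_j)_j$ on symmetric matrices. The convex cone

$$
\mathcal Z=\{X\succeq0:\ q_j(X)\le0\text{ for all }j\}
$$

is nonzero. Choose $X_0\in\mathcal Z$ of maximal rank and trace $1/2$. Its range $V$ contains the range of every element of $\mathcal Z$. Since $\omega(\mu)\to0$, for each $j$ at least one of $e_j,\mathbf m_j$ lies in $V^\perp$.

Let $\mathcal W$ be the space of symmetric matrices whose compression to $V^\perp$ is zero. Let $\mathcal Y$ be the compact convex set of matrices $Y\succeq0$ with trace $1$ and range in $V^\perp$.

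Suppose first that $q(\mathcal Y)\cap q(\mathcal W)=\emptyset$. By separation there is a linear functional $l$ that vanishes on $q(\mathcal W)$ and is at least $1$ on $q(\mathcal Y)$. Let $X$ be the Gram matrix of $\xi\in\mathcal X_\mu$, and let $Y$ be its compression to $V^\perp$. By Lemma 2.7(1),

$$
\operatorname{tr}Y\le l(q(Y))=l(q(X))\lesssim\mu.
$$

For each $j$, one of $\|\xi_j\|$ and $\|(M\xi)_j\|$ is therefore $O(\sqrt\mu)$. Hence $\kappa(M)=1/2$.

Otherwise $q(Y+W)=0$ for some $Y\in\mathcal Y$ and $W\in\mathcal W$. Since $Y\notin\mathcal Z$, some $j$ has $q_j(Y)\ne0$. Then $e_j^TYe_j>0$ and $\mathbf m_j^TY\mathbf m_j>0$. Also $q_j(W)\ne0$, so one of $e_j,\mathbf m_j$ is not in $V^\perp$.

The matrix $X_0$ is positive definite on $V$, and $W$ has zero compression to $V^\perp$. Thus $\frac12X_0+tW+Kt^2I\succeq0$ for a large constant $K$ and all small $t>0$. Consequently

$$
X_t:=X_0+t(Y+W)+Kt^2I\succeq\tfrac12X_0+tY.
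$$

We have $\operatorname{tr}X_t\le1$ and $q_k(X_t)\lesssim t^2$ for every $k$, while

$$
(e_j^TX_te_j)(\mathbf m_j^TX_t\mathbf m_j)\gtrsim t.
$$

Taking $t\asymp\sqrt\mu$ gives $\omega(\mu)\gtrsim\mu^{1/4}$, that is, $\kappa(M)\ge3/4$.

**Every listed value occurs.** For $M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ we have $q_1+q_2=\frac12\|M\xi\|^2$, so $\kappa=1/2$. For $M=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, nonzero orthogonal vectors $\xi_1,\xi_2$ give $\kappa=1$.

Every remaining value has the form $1-p/(2N)$ with integers $p\ge1$ and $N\ge2p$. Introduce variables $t_0$, $t_k$ $(p\le k\le N)$ and $s_k$ $(p\le k<N)$, collected in a vector $u$. For $p\le k<N$ put

$$
(k^-,k^+)=\begin{cases}(0,2p),&k=p,\\(k-1,k+1),&k>p.\end{cases}
$$

For each such $k$, list the six couples of linear forms

$$
\big(t_k+s_k,\ \pm(t_k-s_k)\big),\qquad
\big(t_{k^-}+s_k,\ \pm(t_{k^+}-s_k)\big),\qquad
\big(t_{k^-}-s_k,\ \pm(t_{k^+}+s_k)\big).
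$$

Add two copies of $(t_N,t_N)$, and denote the couples by $(\Phi_j,\Psi_j)$, $1\le j\le m$. The linear map $\Phi=(\Phi_j)$ is injective, and $\sum_j\Phi_j\Psi_j=2t_N^2$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}\Phi)^\perp$. Define $L$ by $L\Phi=\Psi$ and $L\Pi=0$. For a symmetric positive definite matrix $R$, set

$$
M=L-L^T\Pi+\Pi R\Pi.
$$

Each form $\Phi_j$ occurs at least twice, so $\Pi e_j\ne0$ for every $j$. Every entry of $M$ is therefore a nonconstant affine function of $R$. Fix $R$ so that all entries are nonzero. Then $M$ is irreducible.

Now let the variables be vector valued, and write $\xi=\Phi u+w$ with $w=\Pi\xi$. Then

$$
M\xi=\Psi u+(\Pi R-L^T)w,\qquad\langle\xi,M\xi\rangle=2\|t_N\|^2+\langle w,Rw\rangle.
$$

Thus $M$ is monotone. It is singular because $t_0$ occurs in no $\Psi_j$. Hence $\lambda(M)=0$.

Put $\tau=\mu^{1/(2N)}$. We claim that $\omega(\mu)\asymp\tau^p$.

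For the lower estimate, take $w=0$, $t_k=(\tau^k,0)$ and $s_k=(0,\tau^k)$. Since $k^-+k^+=2k$, all $q_j(\xi)$ vanish except the last two, which equal $\mu$. Also $\|\xi\|\lesssim1$, and the couple $(t_0+s_p,\,t_{2p}-s_p)$ has product of norms at least $\tau^p$. After scaling by a constant, we get $\omega(\mu)\gtrsim\tau^p$.

For the upper estimate, let $\xi\in\mathcal X_\mu$. Then $\|t_N\|,\|w\|\lesssim\sqrt\mu$ and $|q_j(\xi)|\lesssim\mu$, so

$$
|\langle\Phi_ju,\Psi_ju\rangle|\lesssim\sqrt\mu\,\big(\|\Phi_ju\|+\|\Psi_ju\|+\sqrt\mu\big).
$$

Put $T_k=\|t_k\|+\sqrt\mu$. The couples of the first kind give $\big|\|t_k\|-\|s_k\|\big|\lesssim\sqrt\mu$. The inner products in the couples of the second and third kinds, with the sign $+$, add up to $2\langle t_{k^-},t_{k^+}\rangle-2\|s_k\|^2$. Hence $\|s_k\|^2\lesssim T_{k^-}T_{k^+}+\sqrt\mu\,\|s_k\|$, and therefore

$$
T_k^2\lesssim T_{k^-}T_{k^+}\qquad(p\le k<N).
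$$

The numbers $z_k=\log(T_k/\tau^k)$ thus satisfy $2z_k\le z_{k^-}+z_{k^+}+K$ and $z_0,z_N\le K$ for a constant $K$. With $z=\max_kz_k$, we get $z-z_{k^-}\le2(z-z_k)+K$. If the maximum is attained at an index other than $0$ and $N$, follow $k\mapsto k^-$ from there. This reaches $0$ in at most $N$ steps, so $z$ is bounded above by a constant in every case.

Hence $T_k\lesssim\tau^k$. The forms $\Psi_j$ involve only indices $k\ge p$, so $\|M\xi\|\lesssim\tau^p$. This proves the claim, and $\kappa(M)=1-p/(2N)$. □

We return to system (1). Its natural residual is

$$
\mathcal R(x,y)=\|x-T_{r_1}^{F_1}(y-r_1f_1y)\|+\|y-T_{r_2}^{F_2}(x-r_2f_2x)\|.
$$

An *evaluation* is one value of $f_i$, or one value of $T_r^{F_i}$ for a chosen $r>0$.

**Theorem 3.8.** *Fix $r_i,\beta_i>0$ and put $L_i=r_i/\beta_i$. Consider the systems (1) in $\ell^2$ whose mappings $f_i$ are $\beta_i$-ism gradient mappings and which have a solution with $\|x^*\|,\|y^*\|\le1$. For small $\varepsilon$, the least number of evaluations with which a deterministic algorithm can guarantee $\mathcal R\le\varepsilon$ is*

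$$
\begin{cases}
\asymp\varepsilon^{-1/2}&\text{if }L_1+L_2<4,\\
\asymp\varepsilon^{-3/4}&\text{if }L_1+L_2=4\text{ and }L_1\ne L_2,\\
\asymp\varepsilon^{-1}&\text{if }L_1=L_2=2,\\
\infty&\text{if }L_1+L_2>4.
\end{cases}
$$

*Proof.* By Lemmas 2.1 and 2.2, the formulas

$$
J_{A_1}=T_{r_1}^{F_1},\qquad J_{A_2}=T_{r_2}^{F_2},\qquad J_{A_3}=I-\beta_1f_1,\qquad J_{A_4}=I-\beta_2f_2
$$

define operators $A_1,A_2$ of type (a) and $A_3,A_4$ of type (b). Conversely, any four gradients of smooth convex functions arise in this way, with $C=\ell^2$. Put

$$
M=\begin{pmatrix}1&L_1-1&-L_1&0\\L_2-1&1&0&-L_2\\0&-1&1&0\\-1&0&0&1\end{pmatrix}.\tag{12}
$$

Define the *lift* of $(x,y)$ to be $(x,y,J_{A_3}y,J_{A_4}x)$. Its residual for (2) is at most $\mathcal R(x,y)$. Conversely, nonexpansiveness gives $\mathcal R(x_1,x_2)\lesssim\operatorname{res}(x)$ for every $x\in H^4$. The lift of $(0,0)$ is within distance $2$ of the lift of $(x^*,y^*)$, and serves as the point $u$ in Theorem 3.3. It therefore suffices to compute $\lambda(M)$ and $\kappa(M)$.

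The matrix is irreducible because $M_{13},M_{32},M_{24},M_{41}\ne0$. Its kernel is spanned by $\mathbf 1=(1,1,1,1)$, so $\lambda(M)\le0$. The kernel of $M^T$ is spanned by $d=(1,1,L_1,L_2)$. With $c=(\xi_1+\xi_2)/2$ and $v=\xi_1-\xi_2$, expansion gives

$$
\sum_jd_jq_j(\xi)=L_1\|\xi_3-c\|^2+L_2\|\xi_4-c\|^2+\Big(1-\frac{L_1+L_2}4\Big)\|v\|^2.\tag{13}
$$

If weights $d'$ make $M$ monotone, then $\mathbf 1$ is a null vector of the associated semidefinite form. This gives $M^Td'=0$, so $d'$ is proportional to $d$. By (13) and Lemma 2.7(1), $\lambda(M)<0$ when $L_1+L_2>4$, and $\lambda(M)=0$ otherwise.

If $L_1+L_2<4$, the right side of (13) is $\gtrsim\|M\xi\|^2$. Hence $\|M\xi\|\lesssim\sqrt\mu$ on $\mathcal X_\mu$, and $\kappa=1/2$.

Let $L_1+L_2=4$, and put $\nu=1-L_1/2=L_2/2-1$. For $s>0$ consider the plane vectors

$$
\xi_1=(1-\nu s^2,s),\quad\xi_2=(1+\nu s^2,-s),\quad\xi_3=(1+\nu s^2,0),\quad\xi_4=(1-\nu s^2,0).
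$$

The components of $M\xi$ are $(-2\nu s^2,2\nu s)$, $(2\nu s^2,2\nu s)$, $(0,s)$ and $(0,-s)$. Hence

$$
q_1=q_2=2\nu^2s^4,\qquad q_3=q_4=0,\qquad\|\xi_3\|\,\|(M\xi)_3\|=s\,|1+\nu s^2|.
$$

For $\nu=0$ this gives $\kappa=1$. For $\nu\ne0$ it gives $\omega(\mu)\gtrsim\mu^{1/4}$.

Finally, let $\nu\ne0$ and $\xi\in\mathcal X_\mu$. By (13), $\xi_3-c$ and $\xi_4-c$ are $O(\sqrt\mu)$. Therefore

$$
M\xi=(\nu v,\ \nu v,\ v/2,\ -v/2)+O(\sqrt\mu),\qquad q_1-q_2=\nu\|v\|^2+O(\sqrt\mu).
$$

Since $|q_j|\lesssim\mu$, we obtain $\|v\|\lesssim\mu^{1/4}$ and $\|M\xi\|\lesssim\mu^{1/4}$. Thus $\kappa=3/4$. □

The gradient assumption cannot be dropped from the first two cases. With $C=\ell^2$, $F_i=0$ and $f_2=0$ we have $\mathcal R(x,y)\ge r_1\|f_1y\|$. For arbitrary ism mappings $f_1$, the lower bound of [12] then requires $\gtrsim1/\varepsilon$ evaluations.

For the split system, let $\mathcal R'$ denote the residual of the second system.

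**Theorem 3.9.** *In the split general system, let $f_i$ and $h_i$ be gradient mappings that are $\beta_i$-ism and $\rho_i$-ism respectively, and suppose that*

$$
\frac{r_1}{\beta_1}+\frac{r_2}{\beta_2}<4,\qquad\frac{s_1}{\rho_1}+\frac{s_2}{\rho_2}<4.
$$

*Assume there is a solution with $\|x^*\|,\|y^*\|\le1$. For $0<\varepsilon\le1$, a point $(x,y)$ with*

$$
\mathcal R(x,y)+\mathcal R'(Bx,By)\le\varepsilon
$$

*can be found with $O(1/\varepsilon)$ evaluations of $T_r^{F_i},T_r^{G_i},f_i,h_i,B,B^*$. The constant depends only on the parameters and on $\|B\|$. No deterministic algorithm achieves a smaller order, even for $H_1=H_2=\ell^2$ and $B=I$.*

*Proof.* Let $M'$ and $M''$ be the matrices (12) of the two systems. Use nine factors, with points

$$
\mathbf z=(x,u,w)\in H_1^4\times H_2^4\times(H_1\times H_2).
$$

The first eight operators are those of Theorem 3.8. The function $\psi(a,b)=\|Ba-b\|^2/(2+2\|B\|^2)$ is convex and has a nonexpansive gradient. By Lemma 2.2, $J_{A_9}=I-\nabla\psi$ defines an operator of type (b).

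Let $M$ be the sum of $M'\oplus M''\oplus0$ and the gradient of $\frac12\|w-(x_1,u_1)\|^2$. This operator does not involve $B$, so the inverse in (7) reduces to two $5\times5$ matrices. Put

$$
\Gamma(\mathbf z)=\|M'x\|+\|M''u\|+\|w-(x_1,u_1)\|.
$$

Use the weights of (13) for the two systems and weight $1$ for $w$, all multiplied by a common constant so that they are at least $1$. The factors $x_1,u_1,w$ have equal weights, and hence

$$
\langle\mathbf z,M\mathbf z\rangle_d\gtrsim\Gamma(\mathbf z)^2\gtrsim\|M\mathbf z\|^2.\tag{14}
$$

Thus (H$_{1/2}$) holds, with $a_i=1$ and $b_i\asymp\sqrt\mu$.

The lifts of $(x^*,y^*)$ and $(Bx^*,By^*)$, together with $w^*=(x^*,Bx^*)$, form a solution $\mathbf z^*$ of (2). Start (9) from the two lifts of $(0,0)$ and $w=0$, with $\ell_k\equiv2$. In $O(1/\varepsilon)$ calls it produces a pair $(\mathbf z,\mathbf y)$ with $\|\mathbf z-\mathbf z^*\|\lesssim1$ and $\|\mathbf y+M\mathbf z\|\lesssim\varepsilon^2$. Monotonicity of $A$ and (14) give

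$$
\Gamma(\mathbf z-\mathbf z^*)^2\lesssim\langle\mathbf z-\mathbf z^*,\mathbf y+M\mathbf z\rangle_d\lesssim\varepsilon^2.
$$

In particular, $\|w-(x_1,u_1)\|\lesssim\varepsilon$. Removing this coupling term and using (3), we obtain

$$
\mathcal R(x_1,x_2)+\mathcal R'(u_1,u_2)\lesssim\varepsilon.
$$

The ninth component of the residual is $w-(x_1,u_1)+\nabla\psi(x_1,u_1)$, so $\|Bx_1-u_1\|\lesssim\varepsilon$.

Next, $x_1-x_2=(M'x)_1+L_1(M'x)_3$ is within $O(\varepsilon)$ of $x^*-y^*$. Likewise $u_1-u_2$ is within $O(\varepsilon)$ of $Bx^*-By^*$. Hence $\|Bx_2-u_2\|\lesssim\varepsilon$. Since $\mathcal R'$ is Lipschitz, $(x_1,x_2)$ has split residual $O(\varepsilon)$. Rescaling $\varepsilon$ proves the upper bound.

For the lower bound, let all bifunctions and all $f_i,h_i$ vanish, and let $B=I$. For $n\ge1$ put $\alpha=n/(n+1)$. In $\mathcal G=\ell^2(\mathbb R)$ take

$$
C=\{x:\ x_0=\sqrt{1-\alpha^2},\ \ x_{2k}=\alpha x_{2k-1}\ (k\ge1)\},\qquad
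Q=\{x:\ x_{2k+1}=\alpha x_{2k}\ (k\ge0)\}.
$$

These sets meet in a unit vector $x^*$, and their projections map $\mathcal G_k$ into $\mathcal G_{k+1}$. By Lemma 3.4, an algorithm with $n$ evaluations, run on suitable sets $UC$ and $UQ$, returns $(x,y)$ such that $e=U^*x-x^*$ has norm at least $\alpha^n$. The square of its split residual is at least

$$
\operatorname{dist}(U^*x,C)^2+\operatorname{dist}(U^*x,Q)^2
=e_0^2+\sum_{k\ge1}\frac{(e_k-\alpha e_{k-1})^2}{1+\alpha^2}
\ge\frac{(1-\alpha)^2}2\|e\|^2\gtrsim n^{-2}.
$$

Thus $n\gtrsim1/\varepsilon$ is necessary. □

## 4. Numerical Example

The following examples are exact calculations from Section 3. No computer experiments are reported, and the constants in Lemma 3.2 have not been tuned for practical use.

**Example 4.1.** Consider (1) with gradient mappings and $\beta_1=\beta_2=1$. When $r_1+r_2\le4$, the proof of Theorem 3.8 allows $a_i=K$ and $b_i=K\mu^{1-\kappa}$ for a constant $K$. This gives the parameters of (7) shown in Table 1. The first row has the values of $r_1,r_2$ used in [5, Example 4.1].

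| $(r_1,r_2)$ | Optimal worst-case residual after $n$ evaluations | $\sigma_i$ | Inertia $\theta_3=\theta_4$ |
|---|---|---|---|
| $(1/2,\,1)$ | $\asymp n^{-2}$ | $\mu^{1/2}$ | $\mu^{-1/2}-1$ |
| $(3,\,1)$ | $\asymp n^{-4/3}$ | $\mu^{1/4}$ | $\mu^{-1/4}-1$ |
| $(2,\,2)$ | $\asymp n^{-1}$ | $1$ | $0$ |
| $(3,\,2)$ | bounded away from $0$ | none | none |

*Table 1: The four regimes of system (1).*

At $\mu=2^{-12}$, the inertial parameters in the first three rows are $63$, $7$ and $0$. In (7) the extrapolation acts on the output of an individual mapping, and its coefficient grows with the accuracy in the first two regimes. In [5] it acts on the input of the whole composition and stays below $1$.

**Example 4.2.** Let $C_1,\dots,C_m$, with $m\ge2$, be nonempty closed convex sets, possibly without a common point, that admit a cycle $x_i=P_{C_i}x_{i-1}$ (indices modulo $m$). Here $(M\xi)_i=\xi_i-\xi_{i-1}$ and $\sum_jq_j(\xi)=\frac12\|M\xi\|^2$, so $\kappa=1/2$. For fixed $m$, Theorem 3.3 finds points with

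$$
\Big(\sum_i\|x_i-P_{C_i}x_{i-1}\|^2\Big)^{1/2}=O(D/n^2)
$$

using $n$ projections. This is the rate of accelerated convex minimization, although $M$ is not symmetric for $m\ge3$.

**Example 4.3.** In the construction of Theorem 3.7, $m=6(N-p)+2$. The choice $(p,N)=(1,3)$ gives a system of $14$ inclusions with complexity of order $\varepsilon^{-5/6}$. The choice $(2,5)$ gives $20$ inclusions with complexity of order $\varepsilon^{-4/5}$.

## 5. Conclusion

For monotone systems with an irreducible coupling matrix, the sign of $\lambda(M)$ and the function $\omega$ determine the dimension-free deterministic complexity up to constant factors. The polynomial exponents are exactly $1/2$ and the rationals in $[3/4,1]$. An inertial-type algorithm attains them, and it can be made strongly convergent at the cost of an arbitrarily slowly growing factor.

For gradient mappings, this gives the complexity of the Ceng–Yao system for all parameters, and of its split version when both parameter pairs lie below the critical line. Reducible couplings, randomized algorithms, and the remaining parameters of the split system are not covered here.

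## References

[1] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[2] R.U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res. Hot-Line **3** (1999), 65–68.

[3] L.C. Ceng, C.Y. Wang, J.C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res. **67** (2008), 375–390.

[4] L.C. Ceng, J.C. Yao, *A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem*, Nonlinear Anal. **72** (2010), 1922–1937.

[5] N. Gupta, L.O. Jolaoso, A. Nandal, R. Chugh, *Weak and strong convergence of inertial-type iterative algorithms for solving split general system of generalized equilibrium problem*, Filomat **38** (2024), 4529–4551.

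[6] J.-B. Baillon, P.L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. **262** (2012), 400–408.

[7] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys. **4** (1964), 1–17.

[8] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR **269** (1983), 543–547.

[9] J. Lee, C. Park, E.K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, NeurIPS (2021).

[10] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[11] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. **190** (2021), 57–87.

[12] J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML (2022).

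[13] Y. Ouyang, Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

[14] Y. Chen, G. Lan, Y. Ouyang, *Accelerated schemes for a class of variational inequalities*, Math. Program. **165** (2017), 113–149.

[15] L. Chen, J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009.

[16] M. Li, P. Grigas, *Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling*, arXiv:2602.23727.

[17] P.-L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.

[18] P. Giselsson, S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control **62** (2017), 532–544.

[19] G. Lan, Y. Zhou, *An optimal randomized incremental gradient method*, Math. Program. **171** (2018), 167–215.

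[20] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[21] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS (2018).

[22] G. Lan, Y. Ouyang, Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.

[23] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[24] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS (2016).

[25] G.P. Barker, A. Berman, R.J. Plemmons, *Positive diagonal solutions to the Lyapunov equations*, Linear Multilinear Algebra **5** (1978), 249–256.

[26] J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. **10** (2000), 1228–1248.

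[27] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[28] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

[29] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[30] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[31] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.
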